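# Agnostically Learning Halfspaces via One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Kalai, Klivans, Mansour and Servedio that $L_1$ polynomial regression agnostically learns halfspaces under the uniform distribution on $\{-1,1\}^n$, the uniform distribution on the unit sphere, and every log-concave distribution on $\mathbb{R}^n$. All three cases follow by taking expectations in one pointwise inequality for the sign function, which we prove from Cauchy's coefficient estimate and a geometric series. The proof needs no noise sensitivity bound, no Hermite estimates and no density theorem for polynomials. It gives degree $O(1/\epsilon^2)$ on the cube and the sphere, in place of the original $O(1/\epsilon^4)$, and degree $2^{O(1/\epsilon)}$ for log-concave distributions.

## 1 Introduction

A *halfspace* is a function $f(x)=\mathrm{sgn}(w\cdot x-\theta)$. Linear programming finds a halfspace that fits a data set whenever one exists, but most data sets admit no perfect fit. Kalai *et al.* [9] showed that under several natural distributions on the examples, a single regression algorithm predicts almost as well as the best halfspace, whatever the labels are.

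Their analysis uses a different body of theory for each distribution. This raises a natural question: is there one elementary reason why the algorithm works in all of these cases?

### 1.1 Agnostic Learning.

In the *agnostic* model of Kearns *et al.* [12], the learner sees independent draws from a distribution $\mathcal D$ on $\mathbb{R}^n\times\{-1,1\}$. Only the marginal $\mathcal D_X$ on $\mathbb{R}^n$ is restricted. The goal is error at most $\mathsf{opt}+\epsilon$, where $\mathsf{opt}$ is the infimum of the errors of all halfspaces. Kalai *et al.* reduced this goal to approximating halfspaces by low-degree polynomials under $\mathcal D_X$. The approximation step is where the difficulty lies, and it has been treated case by case.

On the cube, [9] uses the Fourier concentration bound of Klivans *et al.* [13], which rests on the noise stability of halfspaces (see Peres [15]). Feldman *et al.* [7] obtain degree $O(\log(1/\epsilon)/\epsilon^2)$ from noise stability, and Pesenti *et al.* [16] carry their argument to Gaussian space. Diakonikolas *et al.* [5] obtain the stronger "sandwiching" approximation, at degree $O(\log^2(1/\epsilon)/\epsilon^2)$, through a structural analysis of the weights.

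On the sphere, [9] expands the sign function in Hermite polynomials and applies an estimate of Bonan and Clark [3]. For the closely related Gaussian case, Diakonikolas, Kane and Nelson [6] reach degree $O(1/\epsilon^2)$ by smoothing the sign function and taking a Taylor polynomial. Log-concave tails are in general too heavy for this Taylor approximation.

For log-concave distributions, [9] reduces in several steps to the density of polynomials in $L^2(e^{-2|t|})$, which gives no explicit degree. Kane, Klivans and Meka [10] give quantitative proofs through approximation theory and through the moment problem. Bizeul and Klartag [2] and Koehler and Wu [14] study approximation under exponential tails by complex analysis.

### 1.2 Our Main Technique.

We start from two known observations.

- The sign function is close to a smooth function whose derivative is an average of waves $e^{i\xi t}$ of bounded frequency. This is classical smoothing by the Jackson kernel. It is used for halfspaces, under the name FT-mollification, in [11, 6].

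- When $e^{i\xi t}$ is expanded in powers of $\tanh\xi$ instead of $\xi$, the coefficients are polynomials in $t$, all bounded by $e^{|t|}$. This is a form of the Meixner–Pollaczek generating function, which is central to [2]. The approach of [14] is closely related.

Combining them gives Theorem 3, which says roughly the following:

> For any shift $a$, a polynomial in $t$ of degree $O(B)$ approximates $\mathrm{sgn}(a+t)$ at *every* real $t$ to within $\frac{2}{1+(a+t)^2}+e^{|t|-B}$.

No distribution appears in this statement. To apply it, we only have to bound two expectations.

The cube needs one more idea, since $w\cdot x$ has no density there. We rescale $w$ so that $\sum_i\min(w_i^2,1)=k$, where $k\approx 1/\epsilon^2$. Then at most $k$ weights are large, the other weights contribute variance at most $k$, and $w\cdot x$ is rarely near $\theta$. The last property is a form of the Kolmogorov–Rogozin inequality [18]. We prove it in a few lines by the monotone test function argument of Stein's method [4, Chapter 3].

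### 1.3 Our Main Results.

**Theorem 1** *Let $n\ge2$, let $\epsilon,\delta\in(0,1)$, and let $\mathcal D$ be a distribution on $\mathbb{R}^n\times\{-1,1\}$. In each of the following cases, $L_1$ polynomial regression runs in time polynomial in its number of examples and, with probability at least $1-\delta$, returns a hypothesis of error at most $\mathsf{opt}+\epsilon$.*

1. *$\mathcal D_X$ is uniform on (a) $\{-1,1\}^n$ or (b) the unit sphere $S^{n-1}$, and there are $\mathrm{poly}(n^{1/\epsilon^2},\log\frac1\delta)$ examples.*

2. *$\mathcal D_X$ is log-concave, and there are $\mathrm{poly}(n^{d(\epsilon)},\log\frac1\delta)$ examples, where $d(\epsilon)=2^{O(1/\epsilon)}$.*

*All implied constants are absolute.*

This contains Theorem 1 of [9], which has $1/\epsilon^4$ in Part 1 and an unspecified function $d$ in Part 2. (For $n=1$ the sphere is the cube, and the bounds hold with $2$ in place of $n$.)

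The algorithm and the reduction to approximation are due to [9], and we reprove the reduction in Section 3. Our contribution is the approximation argument of Section 4: the pointwise inequality that serves all three cases, and the choice of scale on the cube. For the cube alone, the noise stability proof is of comparable length. The saving is in the theorem as a whole, where one elementary estimate replaces three separate theories.

We have not found the $O(1/\epsilon^2)$ degree bound for arbitrary halfspaces on the cube in the literature. We claim no novelty for the other two rates. They correspond to the Gaussian rate of [6] and to the classical logarithmic rate of approximation for the weight $e^{-|t|}$ [8].

## 2 Preliminaries

We take $\mathrm{sgn}(0)=1$ and write $\mathsf{err}(h)=\Pr_{\mathcal D}[h(x)\ne y]$. For a sample $\mathcal Z$, we write $\mathsf{err}_{\mathcal Z}$ and $\mathbf E_{\mathcal Z}$ for the empirical error and the empirical mean. A distribution is *log-concave* if it has a density whose logarithm, with value $-\infty$ allowed, is concave.

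Apart from polynomial-time linear programming, we quote two textbook results. Both are also used in [9]. The first is the VC bound for linear classifiers on $N$ features.

**Fact 1 (see [1])** *Let $N=\binom{n+d}{d}$, and let $\mathcal Z$ consist of $m\ge C(N+\log\frac1\beta)/\eta^2$ independent examples, where $C$ is an absolute constant. With probability at least $1-\beta$, every $h=\mathrm{sgn}(p)$ with $\deg p\le d$ satisfies $|\mathsf{err}_{\mathcal Z}(h)-\mathsf{err}(h)|\le\eta$.*

**Fact 2 ([17])** *If $x$ has a log-concave distribution and $w\neq0$, then $w\cdot x$ has a log-concave distribution.*

A log-concave density on $\mathbb{R}$ tends to $0$ at infinity and can be taken continuous on its closed support, so it attains its maximum.

We also record two simple bounds. If $\sigma$ is a vector of independent uniform signs and $v$ is a fixed vector, then

$$\mathbf E\,e^{|v\cdot\sigma|}\le 2\prod_i\cosh v_i\le 2e^{\|v\|^2/2}.\tag{1}$$

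If a real random variable $T$ has density at most $L$, then for all $a\in\mathbb{R}$ and $\lambda>0$,

$$\mathbf E\,\frac1{1+\lambda^2(a+T)^2}\le L\int_{-\infty}^\infty\frac{dt}{1+\lambda^2t^2}=\frac{\pi L}{\lambda}.\tag{2}$$

## 3 $L_1$ polynomial regression

One run of the degree-$d$ algorithm of [9] on a sample $\mathcal Z$ has two steps.

1. Compute a polynomial $p$ of degree at most $d$ that minimizes $\mathbf E_{\mathcal Z}|p(x)-y|$.
2. Among the functions $\mathrm{sgn}(p(x)-t)$ with $t\in[-1,1]$, return one of least error on $\mathcal Z$.

As in [9], confidence $1-\delta$ is reached by repeating this on fresh samples and keeping the hypothesis that does best on one further sample. We use $r=\lceil\log_2(2/\delta)\rceil$ runs, and all $r+1$ samples have size $m$.

Step 1 is the linear program that minimizes $\sum_j z_j$ subject to $-z_j\le p(x^j)-y^j\le z_j$, in the variables $z_j$ and the $N\le m$ coefficients of $p$. Step 2 compares $O(m)$ thresholds. The running time is therefore polynomial in the number of examples.

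**Theorem 2 (after [9, Theorem 5])** *Let $d\geq1$. Suppose that for every halfspace $f$, some polynomial $p^*$ of degree at most $d$ has $\mathbf E_{\mathcal D_X}|f-p^*|\le\eta$. Then with $m=O((N+\log\frac2\delta)/\eta^2)$, the final hypothesis has error at most $\mathsf{opt}+6\eta$ with probability at least $1-\delta$.*

**Proof:** Fix a halfspace $f$ with $\mathsf{err}(f)\le\mathsf{opt}+\eta$, and let $p^*$ be its approximator. Consider one run, with polynomial $p$ and output $h$. A threshold $t\in[-1,1]$ misclassifies $(x,y)$ only if it lies between $p(x)$ and $y$. For a uniformly random $t$ this has probability at most $\frac12|p(x)-y|$. The best threshold does at least as well as a random one, so

$$\mathsf{err}_{\mathcal Z}(h)\le\tfrac12\mathbf E_{\mathcal Z}|p-y|\le\tfrac12\mathbf E_{\mathcal Z}|p^*-y|\le\mathsf{err}_{\mathcal Z}(f)+\tfrac12\mathbf E_{\mathcal Z}|f-p^*|.$$

By Markov's inequality, the last term exceeds $\eta$ with probability at most $1/2$. Hence, except with probability $\delta/2$, some run has $\mathsf{err}_{\mathcal Z}(h)\le\mathsf{err}_{\mathcal Z}(f)+\eta$.

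Apply Fact 1 with $\beta=\delta/(2r+2)$. Except with probability $\delta/2$, its conclusion holds for all $r+1$ samples. The run just found then has $\mathsf{err}(h)\le\mathsf{err}(f)+3\eta\le\mathsf{opt}+4\eta$, and the final selection loses at most $2\eta$ more. ■

## 4 Agnostically learning halfspaces via a pointwise inequality

We first prove the univariate inequality. We then use it to verify the hypothesis of Theorem 2 for each distribution.

**Theorem 3** *Let $\lambda,B>0$ and $d=\lceil(B+9\lambda)e^{8\lambda}\rceil$. For every $a\in\mathbb{R}$ there is a real polynomial $q_a$ of degree at most $d$ such that, for all $t\in\mathbb{R}$,*

$$|\mathrm{sgn}(a+t)-q_a(t)|\le\frac{2}{1+\lambda^2(a+t)^2}+e^{|t|-B}.\tag{3}$$

**Proof:** Define

$$S(y)=\frac3\pi\int_0^y\Big(\frac{\sin s}{s}\Big)^4ds,\qquad F(t)=S(\lambda(a+t)).$$

The function $S$ is odd and increasing, and $S(\infty)=1$. Its integrand is at most $s^{-4}$, so

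$$|\mathrm{sgn}(y)-S(y)|\le\min(1,|y|^{-3})\le\frac{2}{1+y^2}.$$

It therefore suffices to approximate $F(t)$ to within $e^{|t|-B}$.

For real $t$ and complex $|z|<1$, expand

$$e^{it\,\mathrm{artanh}\,z}=\sum_{j\ge0}M_j(t)z^j,\qquad\text{where }\ \mathrm{artanh}\,z=\frac12\log\frac{1+z}{1-z}.\tag{4}$$

Since $\mathrm{artanh}\,0=0$, only the terms $(it\,\mathrm{artanh}\,z)^\ell/\ell!$ with $\ell\le j$ contribute to $z^j$. Thus $M_j$ is a polynomial of degree at most $j$. Since $\frac{1+z}{1-z}$ has positive real part, $|\mathrm{Im}\,\mathrm{artanh}\,z|<\pi/4$. The left side of (4) therefore has modulus at most $e^{|t|}$ on the whole unit disc, and Cauchy's estimate gives

$$|M_j(t)|\le e^{|t|}\qquad\text{for all }j.$$

Let $\xi$ be the sum of four independent random variables uniform on $[-\lambda,\lambda]$, so that $\mathbf E\,e^{i\xi y}=\big(\frac{\sin\lambda y}{\lambda y}\big)^4$. We have $|\tanh\xi|\le\tau$, where $\tau=\tanh4\lambda<1$. Put $z=\tanh\xi$ in (4). The series converges uniformly in $\xi$, so

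$$F'(t)=\frac{3\lambda}{\pi}\,\mathbf E\,e^{i\xi(a+t)}=\sum_{j\ge0}b_jM_j(t),\qquad b_j=\frac{3\lambda}\pi\,\mathbf E\big[e^{i\xi a}\tanh^j\xi\big],$$

and $|b_j|\le\lambda\tau^j$. Now truncate and integrate:

$$q_a(t)=F(0)+\mathrm{Re}\sum_{j<d}b_j\int_0^tM_j(s)\,ds.$$

This polynomial has degree at most $d$, and

$$|F(t)-q_a(t)|\le\sum_{j\ge d}\lambda\tau^j\int_0^{|t|}e^s\,ds\le\frac{\lambda\tau^d}{1-\tau}\,e^{|t|}.$$

Finally, $1-\tau=2/(e^{8\lambda}+1)\ge e^{-8\lambda}$. Hence $\lambda/(1-\tau)\le e^{9\lambda}$ and $\tau^d\le e^{-d(1-\tau)}\le e^{-B-9\lambda}$, which gives (3). ■

For the rest of this section, fix $f(x)=\mathrm{sgn}(w\cdot x-\theta)$. We assume $w\ne0$, since otherwise $f$ is constant. Multiplying $(w,\theta)$ by a positive number does not change $f$, and in each case we begin by choosing this scale.

### 4.1 The cube

The following lemma takes the place of (2).

**Lemma 3** *Let $x$ be uniform on $\{-1,1\}^n$, let $Y=w\cdot x-\theta$, and let $k=\sum_i\min(w_i^2,1)$. Then $\mathbf E\frac1{1+Y^2}\le\frac{3\pi}{\sqrt k}$.*

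**Proof:** By symmetry we may assume that every $w_i\ge0$. Put $u_i=\min(w_i,1)$, so that $\|u\|^2=k$. Let $Y_i=Y-2w_ix_i$ be the value of $Y$ after flipping $x_i$. The flip preserves the distribution and $\arctan$ is increasing, so

$$\mathbf E[x_i\arctan Y]=\tfrac12\mathbf E\big[x_i(\arctan Y-\arctan Y_i)\big]=\tfrac12\mathbf E\left|\int_{Y_i}^{Y}\frac{ds}{1+s^2}\right|.$$

The range of integration contains an interval of length $u_i\le1$ with endpoint $Y$. On that interval $1+s^2\le3(1+Y^2)$. The right side is thus at least $\frac{u_i}6\mathbf E\frac1{1+Y^2}$. Multiplying by $u_i$ and summing over $i$ gives

$$\frac k6\,\mathbf E\frac1{1+Y^2}\le\mathbf E[(u\cdot x)\arctan Y]\le\frac\pi2\sqrt{\mathbf E(u\cdot x)^2}=\frac\pi2\sqrt k.\qquad■$$

**Lemma 4** *Let $x$ be uniform on $\{-1,1\}^n$. For every integer $k\ge1$, some polynomial $p$ of degree $O(k)$ has $\mathbf E|f-p|\le21/\sqrt k$.*

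**Proof:** Any function of $k$ coordinates of the cube is a polynomial of degree at most $k$. So we may assume that more than $k$ weights are nonzero. By continuity we can then rescale so that $\sum_i\min(w_i^2,1)=k$. Write $w\cdot x-\theta=A+T$, where

$$A=\sum_{|w_i|>1}w_ix_i-\theta,\qquad T=\sum_{|w_i|\le1}w_ix_i.$$

Then $A$ depends on at most $k$ coordinates, and the squares of the weights in $T$ sum to at most $k$.

Apply Theorem 3 with $\lambda=1$ and $B=k$, and set $p(x)=q_{A}(T)$. Each coefficient of $q_A$ is a function of at most $k$ coordinates, so $p$ has degree at most $k+d=O(k)$. By (3), Lemma 3 and (1),

$$\mathbf E|f-p|\le\frac{6\pi}{\sqrt k}+2e^{-k/2}\le\frac{21}{\sqrt k}.\qquad■$$

### 4.2 The sphere

**Lemma 5** *Let $x$ be uniform on $S^{n-1}$, $n\geq2$. For every integer $k\ge1$, some polynomial $p$ of degree $O(k)$ has $\mathbf E|f-p|\le9/\sqrt k$.*

**Proof:** Suppose first that $n\ge3$. Rescale so that $\|w\|=\sqrt{kn}$, and let $T=w\cdot x$. By rotation invariance, $T$ is distributed both as $\sqrt k\sum_ix_i$ and as $\sqrt{kn}\,x_1$.

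Given $|x_1|,\dots,|x_n|$, the signs of the coordinates are independent and uniform. The first description and (1) therefore give $\mathbf Ee^{|T|}\le2e^{k/2}$.

The coordinate $x_1$ has density $c_n(1-z^2)^{(n-3)/2}\le c_n$ on $[-1,1]$. For $|z|\le1/\sqrt n$ this density is at least $c_n(1-\frac1n)^{(n-1)/2}\ge c_n/2$, which forces $c_n\le\sqrt n$. By the second description, $T$ has density at most $1/\sqrt k$.

Apply Theorem 3 with $\lambda=1$ and $B=k$, and set $p(x)=q_{-\theta}(T)$. By (3) and (2),

$$\mathbf E|f-p|\le\frac{2\pi}{\sqrt k}+2e^{-k/2}\le\frac9{\sqrt k}.$$

If $n=2$, then $f$ is the $\pm1$ indicator of an arc, so its $j$th Fourier coefficient is at most $1/|j|$ in modulus for $j\neq0$. Its partial Fourier sum of order $k$ is a polynomial of degree at most $k$ in $(x_1,x_2)$. The $L_2$ error of this sum, and hence its $L_1$ error, is at most $\sqrt{2/k}$. ■

### 4.3 Log-concave distributions

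**Lemma 6** *Let $x$ have a log-concave distribution. For every $\lambda>0$, some polynomial $p$ of degree at most $\lceil10\lambda e^{8\lambda}\rceil$ has $\mathbf E|f-p|\le17/\lambda$.*

**Proof:** By Fact 2, $w\cdot x-\theta$ has a log-concave density. Rescale so that its maximum is $2$, and let $a$ be a point where the maximum is attained. Then $T=w\cdot x-\theta-a$ has a log-concave density $\rho$ with $\rho\le\rho(0)=2$.

Suppose that $\rho(t)=2e^{-s}$ with $0\le s<\infty$. For $0<u<1$, log-concavity gives $\rho(ut)\ge2e^{-su}\ge2(1-u)^s$. Hence

$$1\ge|t|\int_0^1\rho(ut)\,du\ge\frac{2|t|}{1+s}.$$

It follows that $\rho(t)\le2e^{1-2|t|}$ for all $t$, and so $\mathbf Ee^{|T|}\le4e$.

Apply Theorem 3 with $B=\lambda$, and set $p(x)=q_a(T)$. By (3) and (2),

$$\mathbf E|f-p|\le\frac{4\pi}\lambda+4e^{1-\lambda}\le\frac{17}\lambda.\qquad■$$

### 4.4 Proof of Theorem 1

Let $\eta=\epsilon/6$. Take $k=\lceil(21/\eta)^2\rceil$ in Lemmas 4 and 5, and $\lambda=17/\eta$ in Lemma 6. The hypothesis of Theorem 2 then holds with $d=O(1/\epsilon^2)$ in Part 1 and with $d=2^{O(1/\epsilon)}$ in Part 2. So the output has error at most $\mathsf{opt}+\epsilon$ with probability at least $1-\delta$. Since $N\le(n+1)^d$, the number of examples is

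$$(r+1)m=O\big((n+1)^d\,\epsilon^{-2}\log^2(2/\delta)\big),$$

which is within the stated bounds. The running time was bounded in Section 3. ■

## 5 Directions for Future Work

Because (3) holds pointwise, it is natural to look for a one-sided version and to combine it with the scaling of Section 4.1. This might give the sandwiching polynomials of [5] without their structural analysis or their logarithmic factors. It would also be interesting to find an analogous choice of scale for polynomial threshold functions of higher degree on the cube.
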